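\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf Optimal Almost Sure Rates for Dynamic Median Consensus\\ Over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ agents seeks the median of $N$ numbers. Each agent repeatedly observes one of them, through noise of finite variance and a bias of size at most $v_0t^{-\delta}$. For distinct numbers and i.i.d. graphs, Yu, Chen and Kar stated almost sure rates with exponents below $\min\{\delta,1\}/2$. We show that the optimal exponent is $\min\{\delta,1/2\}$, and we find the leading constants. Our algorithm extrapolates two \textit{clipped consensus+innovations} recursions. It allows repeated numbers and, with suitable gains, any balanced network whose disconnection periods at time $t$ are $o(t)$. For a unique median and $\delta\ge1/2$, every agent obeys a law of the iterated logarithm. Its constant is optimal for Gaussian noise with equal variances at the agents holding the median. For $\delta<1/2$ the error is at most $(v_0+o(1))t^{-\delta}$. This bound is optimal in the worst case, and for $N\ge3$ it requires the $o(t)$ condition. If the medians form an interval, all agents converge to one interior point.
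\end{abstract}

\section{Introduction}

Consensus protocols let a network compute a function of scattered data by local exchanges. The average is the best understood example \cite{olfati}, but one corrupted value can move it arbitrarily far. This paper concerns the median, which is robust to such values, in a setting where the agents must also learn their own data from biased and noisy measurements.

Most work on median consensus assumes exact local data. Continuous time protocols are given in \cite{franceschelli} and, for open networks, in \cite{dashti}. In discrete time, ADMM tracks the median of reference signals linearly up to a bounded error \cite{deplano}. A recent gossip method with two variables per node converges linearly when its iterates are bounded \cite{vanelst}. Quantile computation with noisy links is studied in \cite{zhang1}, and with smoothed losses in \cite{zhang2}.

The closest work, and the one we improve, is that of Yu, Chen and Kar \cite{yu}. They introduce the observation model used here, with white noise and a bias of order $t^{-\delta}$. Their algorithm DMED is a consensus+innovations recursion \cite{kar} with clipped innovations \cite{chen}. For distinct values and i.i.d. undirected graphs that are connected on average, their main theorem states that the distance to the median set is almost surely (a.s.) $o(t^{-\tau_3})$. Here $\tau_3<\min\{\delta,1\}/2$ is the decay exponent of the clipping threshold. We know of no sharper rate in the literature for this model.

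We make three contributions. First, we give an algorithm with two scalars per message whose error is at most $(v_0+o(1))t^{-\delta}$ if $\delta<1/2$, and of order $\sqrt{\log\log t/t}$ if $\delta\ge1/2$. For $\delta\le1/2$ this doubles the exponent. The agents need not know $N$, the bias parameters or the variances. Values may repeat, and the graphs may be dependent and have long outages. Second, we prove matching lower bounds, including the constants, against centralized estimators. They concern worst-case bias and Gaussian noise, with equal variances in the case of ties. For $\delta<1/2$ and $N\ge3$ we also show that our connectivity condition is necessary for the optimal constant. Third, we sharpen the rate of the original DMED under a restriction on its averaging gain, and show that some restriction is needed.

A faster median solver would not give these constants. Even the exact median of the agents' sample means loses a factor $1/(1-\delta)$ under bias, and can lose a factor $\sqrt k$ when $k$ agents hold the median (Section~\ref{sec:ex}).

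Several ingredients have precedents. Madsen and Nielsen \cite{madsen} recover $\ell_1$ solutions by extrapolating Huber estimates to threshold zero. Richardson extrapolation in the step size removes the first-order bias of decentralized gradient descent \cite{versini}. We extrapolate in the threshold, and show that after a finite time the cancellation is exact along every trajectory. Our local filter adapts to $\delta$ in the spirit of Lepski's method \cite{lepski} and of limited translation estimators \cite{efron}. Iterated logarithm lower bounds for sequential inference appear in \cite{farrell,kirichenko,duchi}. Like \cite{duchi}, we accumulate errors over many time scales.

Section II describes the model, and Section III states the algorithm and the results. Sections IV and V prove the upper and lower bounds. Section VI works out two examples.

\textit{Notation:} Time is $t=1,2,\dots$, which is $t+1$ in \cite{yu}. The graph $G(t)$ has vertex set $[N]=\{1,\dots,N\}$, with $N\ge2$, and Laplacian $L(t)$. Agent $n$ receives from the set $\Omega_n(t)$. For $z\in\mathbb R^N$, $\|z\|$ is the maximum norm and $\bar z$ is the mean of the entries. We put $\psi_\gamma(u)=\max\{-\gamma,\min\{u,\gamma\}\}$ and
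\[
\Lambda_t=1+\log t,\qquad \phi_t=\sqrt{2t^{-1}\log\log t}.
\]
A sequence $f_t$ is \emph{tame} if, for some $K\ge0$, $t^Kf_t$ is eventually positive and nondecreasing. Then $f_s\le(t/s)^Kf_t$ for large $s\le t$. Sums and products of tame sequences are tame, as are all real powers of $t$, $\Lambda_t$ and $\phi_t$. Implied constants may depend on the sample path.

\section{Problem formulation}

Agent $n$ has an unknown value $\theta_n\in\mathbb R$ and observes
\begin{equation*}
\theta_n(t)=\theta_n+w_n(t)+\nu_n(t).
\end{equation*}
The values need not be distinct. The set of medians is $\Theta=\arg\min_u\sum_n|\theta_n-u|=[\theta_-,\theta_+]$. If $\theta_-<\theta_+$, then $N/2$ values are at most $\theta_-$, the others are at least $\theta_+$, and both endpoints are values.

If $\Theta=\{\theta^*\}$, we call the agents in $M=\{n:\theta_n=\theta^*\}$ the \emph{holders}, and put $k=|M|$. Let $\mathbf s$ be the vector with entries $\mathrm{sign}(\theta_n-\theta^*)$, and let $S=\one^\top\mathbf s$. The one-sided derivatives of the objective at $\theta^*$ are $-k-S<0$ and $k-S>0$. Hence
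\begin{equation}\label{eq:S}
|S|\le k-1.
\end{equation}

Let $B(t)$ be the least $B\ge1$ for which the union of $G(t),\dots,G(t+B-1)$ is connected, ignoring directions. Put $B(t)=\infty$ if there is none.

\begin{assumption}\label{as:net}
Every $G(t)$ is balanced: each agent has as many incoming as outgoing links. Moreover, $B(t)/t\to0$ a.s.
\end{assumption}

\begin{remark}
The networks of \cite{yu} are undirected and i.i.d. with $\lambda_2(\mathbb EL(t))>0$, so their links of positive probability form a connected graph. For large $C$, each such link is absent from $\lceil C\log t\rceil$ given graphs with probability at most $t^{-2}$. Thus $B(t)=O(\log t)$ a.s. Assumption~\ref{as:net} still holds if ``i.i.d.'' is weakened to ``stationary ergodic''. Indeed, for each $\eta>0$ the ergodic theorem puts every such link in $[t,(1+\eta)t]$ for all large $t$.
\end{remark}

\begin{assumption}\label{as:obs}
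The sequences $\{w_n(t)\}_t$, $n\in[N]$, are independent. Each is i.i.d. with mean zero and variance $\sigma_n^2<\infty$. For some $v_0,\delta>0$, a.s. $|\nu_n(t)|\le v_0t^{-\delta}$ for all $n,t$.
\end{assumption}

This is the observation model of \cite{yu}. The graphs and the biases may depend on the noise. For a unique median we define
\[
\sigma_*^2=k^{-2}\sum_{m\in M}\sigma_m^2 .
\]
Thus $\sigma_*=\sigma/\sqrt k$ if the holders have a common variance $\sigma^2$.

\section{Algorithm and main results}

Each agent keeps a long and a short average of its observations,
\begin{align}
A_n(t)&=t^{-1}\textstyle\sum_{s\le t}\theta_n(s),\notag\\
Z_n(t)&=(1-\lambda_t)Z_n(t-1)+\lambda_t\theta_n(t),\label{eq:Z}
\end{align}
where $\lambda_t=\Lambda_t/t$. It uses the long average unless the two are far apart:
\begin{equation}\label{eq:filter}
\hat\theta_n(t)=Z_n(t)+\psi_{\ell_t}\big(A_n(t)-Z_n(t)\big),\quad \ell_t=\Lambda_t^2/\sqrt t .
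\end{equation}
From arbitrary initial states, it runs for $j=1,2$ the recursion
\begin{equation}\label{eq:x}
\begin{split}
x^{(j)}_n(t+1)={}&x^{(j)}_n(t)-\beta_t\!\!\sum_{m\in\Omega_n(t)}\!\!\big(x^{(j)}_n(t)-x^{(j)}_m(t)\big)\\
&+\alpha_t\,\psi_{j\gamma_t}\big(\hat\theta_n(t)-x^{(j)}_n(t)\big).
\end{split}
\end{equation}
Each copy is the update of \cite{yu}, and they differ only in the threshold. The output is
\begin{equation}\label{eq:y}
y_n(t)=x^{(1)}_n(t)+\psi_{\gamma_t}\big(x^{(1)}_n(t)-x^{(2)}_n(t)\big).
\end{equation}

The gains $\alpha_t,\beta_t,\gamma_t$ are deterministic, positive, nonincreasing and tame, and they tend to zero. They are \emph{admissible} if $t^\tau\gamma_t\to\infty$ for some $\tau<\min\{\delta,1/2\}$ and
\begin{equation}\label{eq:gains}
t\alpha_t\to\infty,\quad \sum_t\alpha_t\gamma_t=\infty,\quad \epsilon_t:=\frac{\alpha_tb_t}{\beta_t}\to0
\end{equation}
for some tame $b_t$ with $B(t)=O(b_t)$ a.s. For example,
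\begin{equation}\label{eq:default}
\alpha_t=t^{-2/3},\qquad\beta_t=\gamma_t=1/\Lambda_t
\end{equation}
is admissible for every $\delta$ and every network of \cite{yu}. With $\alpha_t=\Lambda_t/t$ instead, it is admissible whenever $B(t)=O(t/\Lambda_t^3)$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:net} and \ref{as:obs}, there are admissible gains that depend only on the law of the network. For any admissible gains, the following hold a.s. for all $n$.
\begin{enumerate}
\item[(a)] If $\Theta=\{\theta^*\}$ and $\delta\ge1/2$, then
\[\limsup_{t\to\infty}|y_n(t)-\theta^*|/\phi_t=\sigma_*.\]
\item[(b)] If $\Theta=\{\theta^*\}$ and $\delta<1/2$, then
\[\limsup_{t\to\infty}t^\delta|y_n(t)-\theta^*|\le v_0.\]
\item[(c)] If $\theta_-<\theta_+$, then all $y_n(t)$ and $x_n^{(1)}(t)$ converge to one random point of $(\theta_-,\theta_+)$. In particular, they lie in $\Theta$ after a finite time.
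\end{enumerate}
If $k=1$ and $\epsilon_t\gamma_t=O(t^{-1/2})$, then (a) and (b) also hold for $x_n^{(1)}(t)$.
\end{theorem}

In the setting of \cite{yu}, one copy with the gains \eqref{eq:default} therefore suffices. Part (c) rules out wandering inside $\Theta$, a possibility left open there.

To state the lower bounds, we call $\tilde y(t)$ a \emph{centralized estimator} if it is a measurable function of all observations up to time $t$ and an independent random seed. In a \emph{distributed protocol}, the output $\tilde y_n(t)$ may use $\theta_m(s)$, $m\ne n$, only if a time-respecting path leads from $m$ to $n$ during $[s,t]$. Messages are otherwise unrestricted.

Given values with a unique median $\theta^*$, let $J$ be an open interval that contains $\theta^*$ and no other value. If the holders' common value is moved to $\theta\in J$ and the others stay fixed, the unique median becomes $\theta$.

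\begin{theorem}\label{thm:lower}
Fix $v_0,\delta>0$ and noise laws as in Assumption~\ref{as:obs}. In (a) and (b), fix values with a unique median and any centralized estimator.
\begin{enumerate}
\item[(a)] Let the bias be zero and the holders' noise be $\mathcal N(0,\sigma^2)$, $\sigma>0$. For Lebesgue almost every $\theta\in J$, a.s. $\limsup_t|\tilde y(t)-\theta|/\phi_t\ge\sigma_*$.
\item[(b)] There are $\theta\in J$ and a deterministic bias allowed by Assumption~\ref{as:obs} such that a.s. $\limsup_tt^\delta|\tilde y(t)-\theta|\ge v_0$.
\item[(c)] Let $N\ge3$, and fix a deterministic graph sequence with $B(t)/t\not\to0$. There are $q>1$ and an agent $n$ such that every distributed protocol has a.s.
\[\limsup_tt^\delta|\tilde y_n(t)-\theta|\ge q^\delta v_0\]
for some values with unique median $\theta$ and some allowed deterministic bias.
\end{enumerate}
\end{theorem}

Thus, for $\delta<1/2$ and $N\ge3$, a balanced graph sequence lets every agent guarantee the centralized constant $v_0$ if and only if $B(t)=o(t)$.

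The original DMED is \eqref{eq:x} with $j=1$ and $\hat\theta_n(t)=Z_n(t-1)$, where $\lambda_t=c_\mu t^{-\mu}$, $0<c_\mu\le1$ and $0<\mu<1$. Its gains $\alpha_t,\beta_t,\gamma_t$ are proportional to $t^{-\tau_1},t^{-\tau_2},t^{-\tau_3}$, with $0<\tau_2<\tau_1<1$.

\begin{corollary}\label{cor}
Consider distinct values, a network as in \cite{yu}, and Assumption~\ref{as:obs}. Let $0<\tau_3<\min\{1-\tau_1,\delta,\mu-1/2\}$. For odd $N$, the error of DMED at every agent is a.s.
\[
O\big(t^{-\delta}+t^{1/2-\mu}\sqrt{\log\log t}+t^{-(\tau_1-\tau_2+\tau_3)}\log t\big).
\]
For even $N$, all agents converge a.s. to one interior point of $\Theta$.
\end{corollary}

All three exponents exceed $\tau_3$. If $\tau_1-\tau_2\ge1/2$, their minimum tends to $\min\{\delta,1/2\}$ as $\mu\uparrow1$.

\begin{remark}
Theorem 1 of \cite{yu} needs some further restriction on $\mu$ or on the noise. Take the values $-1,0,1$ on a complete graph, without bias. Let only agent 2 have noise, $w_2(t)=X_t-\mathbb EX_t$, where $\mathbb P(X_t>u)=u^{-9/4}$ for $u\ge1$. The variance is finite, and $c_\mu=1$, $\delta=\mu=0.4$, $\tau_1=0.2$, $\tau_2=\tau_3=0.1$ are allowed in \cite{yu}. By Borel--Cantelli, a.s. $X_t>t^{4/9}$ infinitely often. Now $Z_2+\mathbb EX_1$ is a weighted average of the positive $X_s$. After each such $t$ it therefore exceeds a constant times $t^{4/9-0.4}$ for $t^{0.4}$ steps. If all estimates tended to $0$, the innovations of agents 1 and 3 would cancel. Agent 2 would then move the network average by order $t^{0.4-0.3}$ during these steps, a contradiction. Our proofs use no result of \cite{yu}.
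\end{remark}

\section{Proof of Theorem \ref{thm:main}}

Lemma~\ref{lm:rec} is a tool for scalar recursions. Lemmas~\ref{lm:local} and \ref{lm:cons} control the local errors and the disagreement. Lemma~\ref{lm:id} locates the iterates on the scale of the threshold, which tells us which agents are clipped. Lemma~\ref{lm:cancel} shows that the output \eqref{eq:y} removes the effect of those agents.

We use two classical facts about a random walk $R(t)$ with i.i.d. centered steps of variance $\sigma^2<\infty$. First, a.s. $\limsup_t|R(t)|/(t\phi_t)=\sigma$ \cite{hartman}. Second, a.s.
\begin{equation}\label{eq:strassen}
\liminf_{t\to\infty}\ \max_{s\le t}\frac{|R(s)-\sigma s\phi_t|}{t\phi_t}=0,
\end{equation}
because the identity function belongs to Strassen's limit set \cite{strassen}.

The first lemma is a form of Chung's lemma \cite{chung}.

\begin{lemma}\label{lm:rec}
Let $a_t\in(0,1]$ with $\sum a_t=\infty$, and let $f_t>0$ with $f_t/f_{t+1}\le1+o(a_t)$. If $u_t,g_t\ge0$ and $u_{t+1}\le(1-a_t)u_t+a_tg_t$ for large $t$, then
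\[
\limsup\frac{u_t}{f_t}\le\limsup\frac{g_t}{f_{t+1}}\le\limsup\frac{g_t}{f_t}.
\]
The conditions on $\sum a_t$ and $f_t/f_{t+1}$ hold if $ta_t\to\infty$ and $f$ is tame.
\end{lemma}

\begin{proof}
Take $c>\limsup g_t/f_{t+1}$ and $\eta\in(0,1)$. For large $t$, the ratio $v_t=u_t/f_t$ satisfies $v_{t+1}\le(1-(1-\eta)a_t)v_t+ca_t$. So the positive part of $v_t-c/(1-\eta)$ shrinks by the factor $1-(1-\eta)a_t$ at each step and tends to zero. This proves the first inequality. The remaining claims are immediate.
\end{proof}

Write $\Sigma_n(t)=\sum_{s\le t}w_n(s)$.

\begin{lemma}\label{lm:local}
For $\lambda_t=\Lambda_t/t$ or $\lambda_t=c_\mu t^{-\mu}$, a.s.
\begin{equation}\label{eq:Zbound}
|Z_n(t)-\theta_n|\le(v_0+o(1))t^{-\delta}+O(t\lambda_t\phi_t).
\end{equation}
The filter \eqref{eq:filter} satisfies a.s.
\begin{align*}
\hat\theta_n(t)-\theta_n&=\Sigma_n(t)/t+O(t^{-1/2})&&\text{if }\delta\ge1/2,\\
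|\hat\theta_n(t)-\theta_n|&\le(v_0+o(1))t^{-\delta}&&\text{if }\delta<1/2.
\end{align*}
\end{lemma}

\begin{proof}
Put $u_t=Z_n(t)-\theta_n-\lambda_t\Sigma_n(t)$. By \eqref{eq:Z},
\begin{equation*}
\begin{split}
u_t={}&(1-\lambda_t)u_{t-1}+\lambda_t\nu_n(t)\\
&+(\lambda_{t-1}-\lambda_t-\lambda_{t-1}\lambda_t)\Sigma_n(t-1).
\end{split}
\end{equation*}
The last coefficient is $O(\lambda_t^2)$, since $\lambda_{t-1}-\lambda_t=O(\lambda_t/t)$ and $t\lambda_t\to\infty$. Also $\Sigma_n(t)=O(t\phi_t)$. Hence $|u_t|\le(1-\lambda_t)|u_{t-1}|+\lambda_tf_t$ for large $t$, with the tame sequence $f_t=v_0t^{-\delta}+Ct\lambda_t\phi_t$. Lemma~\ref{lm:rec} gives $|u_t|\le(1+o(1))f_t$, and \eqref{eq:Zbound} follows.

If $\delta\ge1/2$, then $A_n(t)-\theta_n=\Sigma_n(t)/t+O(t^{-1/2})$. Thus $A_n(t)-Z_n(t)=O(\Lambda_t\phi_t)=o(\ell_t)$, and eventually $\hat\theta_n(t)=A_n(t)$. If $\delta<1/2$, use $|\hat\theta_n(t)-Z_n(t)|\le\ell_t$ and $\ell_t+\Lambda_t\phi_t=o(t^{-\delta})$.
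\end{proof}

For admissible gains it follows that, a.s.,
\begin{equation}\label{eq:small}
\hat\theta_n(t)-\theta_n=o(\gamma_t)\quad\text{for all }n.
\end{equation}
The next three lemmas concern admissible gains and a fixed path on which $B(t)=O(b_t)$. They apply to any inputs $\hat\theta_n(t)$ that satisfy \eqref{eq:small}.

We take $t$ so large that $\alpha_t\le1$ and $\beta_t\le1/N$. Then $W(t)=I-\beta_tL(t)$ is doubly stochastic, and its diagonal entries and link entries are at least $\beta_t$. We measure disagreement by the seminorm
\[
F(z)=\sum_{n<m}|z_n-z_m|,
\]
which satisfies $|z_n-\bar z|\le F(z)\le N^2\|z\|$. Contraction over connected windows is a standard argument \cite{nedic}. We need a version with growing windows.

\begin{lemma}\label{lm:cons}
Let $z(t+1)=W(t)z(t)+\alpha_tg(t)$ for large $t$, where $\|g(t)\|=O(f_t)$ and $f$ is tame. Then $F(z(t))=O(\epsilon_tf_t)$.
\end{lemma}

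\begin{proof}
\textit{Step 1: one round.} Let $d_t(z)$ be the largest $|z_n-z_m|$ over the links of $G(t)$, or $0$ if there are none. We claim that
\begin{equation}\label{eq:onestep}
F(W(t)z)\le F(z)-\tfrac12\beta_td_t(z).
\end{equation}
For $U\subseteq[N]$, the vector $p=W(t)\one_U$ lies in $[0,1]^N$ and has sum $|U|$. Summing $|p_n-p_m|\le p_n(1-p_m)+p_m(1-p_n)$ over pairs gives
\[
F(p)\le|U|(N-|U|)-\sum_np_n(1-p_n).
\]
If a link joins $U$ and its complement, its receiving end has $p_n\in[\beta_t,1-\beta_t]$. The last sum is then at least $\beta_t/2$.

Now let $U_u=\{n:z_n>u\}$ and integrate over $u\in[\min z,\max z]$. Up to a multiple of $\one$, we have $z=\int\one_{U_u}du$. Also $F(z)=\int|U_u|(N-|U_u|)du$. The levels $u$ at which a link crosses the cut have measure at least $d_t(z)$. The triangle inequality for $F$ gives \eqref{eq:onestep}.

\textit{Step 2: one window.} Take $t_0$ large and set $t_{i+1}=t_i+B(t_i)$, so that $t_{i+1}/t_i\to1$. Start the unforced recursion from $z$ at time $t_i$. Let $\Delta$ be the sum of the quantities $d_t$ along this trajectory for $t_i\le t<t_{i+1}$.

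No coordinate moves by more than $d_t$ in round $t$. So $|z_n-z_m|\le2\Delta$ for every link that occurs in the window. These links connect the network, whence $F(z)\le N^3\Delta$. By \eqref{eq:onestep}, the window multiplies $F$ by at most $1-a_i$, where $a_i=\beta_{t_{i+1}}/(2N^3)$.

\textit{Step 3: forcing.} The sequence $h_t=\epsilon_tf_t$ is tame. For $t_i<t\le t_{i+1}$, the forcing since time $t_i$ adds to $F(z(t))$ at most
\[
O\Big(B(t_i)\max_{t_i\le s\le t}\alpha_sf_s\Big)=O(b_t\alpha_tf_t)=O(\beta_th_t).
\]
Therefore $F(z(t_{i+1}))\le(1-a_i)F(z(t_i))+Ca_ih_{t_{i+1}}$.

By \eqref{eq:gains}, $b_t/t=\beta_t\epsilon_t/(t\alpha_t)=o(\beta_t)$. As $\beta$ is tame, $t_{i+1}/t_i=1+o(a_i)$. This implies both $\sum a_i=\infty$ and $h_{t_i}/h_{t_{i+1}}\le1+o(a_i)$. Lemma~\ref{lm:rec}, in the index $i$, gives $F(z(t_i))=O(h_{t_i})$. Within a window, $F(z(t))\le F(z(t_i))+O(\beta_th_t)=O(h_t)$.
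\end{proof}

The clipped innovations are $O(\gamma_t)$, so Lemma~\ref{lm:cons} yields
\begin{equation}\label{eq:xcons}
F(x^{(j)}(t))=O(\epsilon_t\gamma_t)=o(\gamma_t).
\end{equation}

\begin{lemma}\label{lm:id}
Let $j\in\{1,2\}$. If $\Theta=\{\theta^*\}$, then for all $n$
\begin{equation}\label{eq:offset}
x_n^{(j)}(t)=\theta^*+\big(S/k+o(1)\big)j\gamma_t .
\end{equation}
If $\theta_-<\theta_+$, then $\bar x^{(j)}(t)$ is eventually constant and lies in $(\theta_-,\theta_+)$.
\end{lemma}

\begin{proof}
Doubling $\gamma_t$ preserves all hypotheses, so we take $j=1$ and drop the superscript. Averaging \eqref{eq:x} gives
\begin{equation}\label{eq:avg}
\bar x(t+1)=\bar x(t)+\frac{\alpha_t}N\sum_n\psi_{\gamma_t}\big(\theta_n-\bar x(t)+\kappa_n(t)\big),
\end{equation}
where $\kappa_n(t)=o(\gamma_t)$ by \eqref{eq:small} and \eqref{eq:xcons}.

\textit{Case 1: a unique median.} The function $\Psi_t(u)=N^{-1}\sum_n\psi_{\gamma_t}(\theta_n-u)$ is nonincreasing and $1$-Lipschitz. So $u+\alpha_t\Psi_t(u)$ is nondecreasing in $u$. Treating $u\ge p$ and $u\le p$ separately, we get
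\begin{equation}\label{eq:mono}
u+\alpha_t\Psi_t(u)-p\le(u-p)_++\alpha_t\Psi_t(p).
\end{equation}

Fix $0<\eta<1/k$ and put $p_t=\theta^*+(S/k+\eta)\gamma_t$. By \eqref{eq:S}, for large $t$ the unclipped terms of $\Psi_t(p_t)$ are exactly those of the holders. Thus $\Psi_t(p_t)=-k\eta\gamma_t/N$. Since $\gamma$ is tame and nonincreasing, $|p_{t+1}-p_t|=O(\gamma_t/t)=o(\alpha_t\gamma_t)$. By \eqref{eq:avg} and \eqref{eq:mono}, for large $t$,
\[
\bar x(t+1)-p_{t+1}\le(\bar x(t)-p_t)_+-\frac{\eta\alpha_t\gamma_t}{2N}.
\]
As $\sum\alpha_t\gamma_t=\infty$, the difference $\bar x(t)-p_t$ becomes negative and stays negative. By symmetry, eventually $\bar x(t)\ge\theta^*+(S/k-\eta)\gamma_t$. Since $\eta$ is arbitrary, \eqref{eq:xcons} gives \eqref{eq:offset}.

\textit{Case 2: an interval.} Let $c$ be the midpoint of $\Theta$ and $d$ its length. Consider times so large that $\gamma_t\le d/4$ and all $|\kappa_n(t)|\le\gamma_t/4$. Each step of $\bar x$ then has length at most $d/4$.

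If $\bar x(t)\le c$, the upper $N/2$ agents contribute $\gamma_t$ each to the sum in \eqref{eq:avg}, so the step is nonnegative. If $\bar x(t)\le\theta_-$, an agent with value $\theta_-$ contributes at least $-\gamma_t/4$, so the step is at least $3\alpha_t\gamma_t/(4N)$. Symmetric statements hold above $c$. Hence $\bar x(T)\in(\theta_-,\theta_+)$ at some such time $T$, and for all $t\ge T$
\[
|\bar x(t)-c|\le\max\{|\bar x(T)-c|,d/4\}<d/2.
\]
Since $\gamma_t\to0$, eventually every agent is clipped, half of them with each sign. From then on $\bar x(t)$ is constant.
\end{proof}

For a unique median, let $D$ be the diagonal matrix with $D_{nn}=1$ for $n\in M$ and $D_{nn}=0$ otherwise. Put $r_n(t)=\hat\theta_n(t)-\theta_n$ and $e(t)=y(t)-\theta^*\one$.

\begin{lemma}\label{lm:cancel}
If $\Theta=\{\theta^*\}$, then for all large $t$
\begin{equation}\label{eq:lin}
e(t+1)=W(t)e(t)+\alpha_tD\big(r(t)-e(t)\big).
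\end{equation}
If moreover $\|Dr(t)\|=O(f_t)$ with $f$ tame, then $F(e(t))=o(f_t)$.
\end{lemma}

\begin{proof}
\textit{Step 1: cancellation.} For a holder $m$, \eqref{eq:small} and \eqref{eq:offset} give $(\hat\theta_m(t)-x^{(j)}_m(t))/(j\gamma_t)\to-S/k\in(-1,1)$. For any other agent $n$, $\hat\theta_n(t)-x_n^{(j)}(t)\to\theta_n-\theta^*\ne0$. So for large $t$
\begin{equation}\label{eq:affine}
\begin{split}
x^{(j)}(t+1)={}&W(t)x^{(j)}(t)+\alpha_tD\big(\hat\theta(t)-x^{(j)}(t)\big)\\
&+j\alpha_t\gamma_t\mathbf s.
\end{split}
\end{equation}
Also $(x_n^{(1)}(t)-x_n^{(2)}(t))/\gamma_t\to-S/k$. Hence the clipping in \eqref{eq:y} is eventually inactive, and $y=2x^{(1)}-x^{(2)}$. The last term of \eqref{eq:affine} cancels in this combination, which proves \eqref{eq:lin}.

Averaging \eqref{eq:lin} gives
\begin{equation}\label{eq:ebar}
\bar e(t+1)=(1-a_t)\bar e(t)+a_t\big(\rho(t)+\zeta(t)\big),
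\end{equation}
where $a_t=k\alpha_t/N$, $\rho(t)=k^{-1}\sum_{m\in M}r_m(t)$ and $|\zeta(t)|\le F(e(t))$.

\textit{Step 2: disagreement.} The forcing in \eqref{eq:lin} involves $e$ itself, so we introduce a tame majorant. Choose $K,T$ such that $t^Kf_t$ is positive and nondecreasing for $t\ge T$, and put
\[
H_t=\max_{T\le s\le t}s^K\big(\|e(s)\|+f_s\big),\qquad h_t=t^{-K}H_t .
\]
Then $h$ is tame and $\|D(r(t)-e(t))\|=O(h_t)$. Lemma~\ref{lm:cons} gives $F(e(t))=o(h_t)$.

Split the solution of \eqref{eq:ebar} into its response to $\rho$, including the initial condition, and its response to $\zeta$. By Lemma~\ref{lm:rec} these are $O(f_t)$ and $o(h_t)$. So there are $C$ and $T'\ge T$ with $\|e(t)\|+f_t\le Cf_t+h_t/2$ for $t\ge T'$. Multiplying by $t^K$ and taking running maxima gives
\[
H_t\le\max\{H_{T'},\ Ct^Kf_t+H_t/2\}.
\]
Thus $h_t=O(f_t)$, and $F(e(t))=o(f_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
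\textit{Existence of gains.} By Assumption~\ref{as:net}, there are integers $T_1=1$ and $T_{i+1}\ge3T_i$ with
\[
\mathbb P\Big(\sup_{t\ge T_i}B(t)/t>i^{-3}\Big)\le2^{-i},\qquad i\ge2.
\]
Let $g_{T_i}=i$, and interpolate linearly in $\log t$. The slopes are below $1$. Hence $g_t\uparrow\infty$, $g_t\le\Lambda_t$, and $g_t/t$ is nonincreasing. By Borel--Cantelli, a.s. $B(t)=O(b_t)$ for the tame sequence $b_t=t/g_t^3$. The gains $\alpha_t=g_t/t$ and $\beta_t=\gamma_t=1/g_t$ have $\alpha_t\gamma_t=1/t$ and $\epsilon_t=1/g_t$. They are admissible for every $\delta>0$.

\textit{Part (c)} follows from Lemma~\ref{lm:id}, \eqref{eq:xcons} and $|y_n(t)-x_n^{(1)}(t)|\le\gamma_t$.

\textit{Parts (a) and (b).} Take $f_t=\phi_t$ in (a) and $f_t=t^{-\delta}$ in (b). By Lemmas~\ref{lm:local} and \ref{lm:cancel}, both $\zeta(t)$ and $e_n(t)-\bar e(t)$ are $o(f_t)$. Lemma~\ref{lm:rec} applied to \eqref{eq:ebar} gives
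\[
\limsup|e_n(t)|/f_t\le\limsup|\rho(t)|/f_t .
\]
In (b) the right side is at most $v_0$. In (a), $\rho(t)=R(t)/t+O(t^{-1/2})$, where $R=k^{-1}\sum_{m\in M}\Sigma_m$ is a random walk with step variance $\sigma_*^2$. So the right side equals $\sigma_*$.

For equality in (a), let $t\to\infty$ along a sequence that realizes \eqref{eq:strassen}. Then $\rho(s)+\zeta(s)=(\sigma_*+o(1))\phi_t$ uniformly for $t/2\le s\le t$. By \eqref{eq:ebar}, $\bar e(t)$ is a convex combination of these numbers and $\bar e(\lceil t/2\rceil)=O(\phi_t)$. The weight of the latter is $\prod_{t/2\le s<t}(1-a_s)$, which tends to zero because $sa_s\to\infty$. Hence $\bar e(t)/\phi_t\to\sigma_*$ along this sequence.

\textit{One copy.} If $k=1$, then $S=0$ by \eqref{eq:S}. Averaging \eqref{eq:affine} shows that \eqref{eq:ebar} also holds with $e=x^{(1)}-\theta^*\one$. By \eqref{eq:xcons}, $F(e(t))=O(\epsilon_t\gamma_t)$. This is $o(f_t)$ under the stated condition, so the same argument applies.
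\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The gains are admissible with $b_t=\Lambda_t$. By \eqref{eq:Zbound}, the local errors are $O(t^{-\delta}+t^{1-\mu}\phi_t)$, so \eqref{eq:small} holds. For even $N$, apply Lemma~\ref{lm:id} and \eqref{eq:xcons}. For odd $N$ we have $k=1$. As above, \eqref{eq:ebar} holds for $e=x^{(1)}-\theta^*\one$, with $F(e(t))=O(\epsilon_t\gamma_t)$. Apply Lemma~\ref{lm:rec} with $f_t=t^{-\delta}+t^{1-\mu}\phi_t+\epsilon_t\gamma_t$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

In each part we draw the holders' value at random and then fix it by Fubini's theorem. We use L\'evy's form of the Borel--Cantelli lemma: if $(\mathcal G_i)$ is a filtration, $E_i\in\mathcal G_i$, and $\sum_i\mathbb P(E_i\mid\mathcal G_{i-1})=\infty$ a.s., then a.s. infinitely many $E_i$ occur. Parts (b) and (c) share the following construction.

\begin{lemma}\label{lm:hide}
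Let $t_1<t_2<\cdots$ satisfy $t_{i+1}/t_i\to\infty$ and $\theta^*\pm v_0t_1^{-\delta}\in J$. Let $Y_i$ be estimates that use no observation made by a holder after time $t_i$. Then there are $\theta\in J$ and an allowed deterministic bias such that a.s. $\limsup_it_i^\delta|Y_i-\theta|\ge v_0$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be independent fair signs, independent of the noise and the seed. Put $c_i=v_0(t_i^{-\delta}-t_{i+1}^{-\delta})$ and
\[
\theta=\theta^*+\sum_i\xi_ic_i,\qquad \nu_m(t)=-\sum_{i:\,t_i\ge t}\xi_ic_i\quad(m\in M).
\]
Give the other agents zero bias. Telescoping shows that $\theta\in J$ and $|\nu_m(t)|\le v_0t^{-\delta}$.

Let $\mathcal G_i$ be generated by all the noise, the seed and $\xi_1,\dots,\xi_i$. For $t\le t_i$, the sum $\theta+\nu_m(t)$ involves only $\xi_1,\dots,\xi_{i-1}$. So $Y_i$ is $\mathcal G_{i-1}$-measurable, and the event
\[
E_i=\Big\{\xi_i\Big(Y_i-\theta^*-\sum_{l<i}\xi_lc_l\Big)\le0\Big\}
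\]
has conditional probability at least $1/2$. On $E_i$,
\[
|Y_i-\theta|\ge c_i-v_0t_{i+1}^{-\delta}=(v_0-o(1))t_i^{-\delta}.
\]
Almost surely infinitely many $E_i$ occur. By Fubini's theorem, this remains true for some fixed sequence of signs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{Part (a).} Draw the holders' value $\theta$ from $\mathcal N(0,\sigma_*^2)$ on the whole line, independently of the noise and the seed. Let $\mathcal F_t$ be generated by the seed and the observations up to time $t$. Given $\mathcal F_t$, the value $\theta$ is Gaussian with variance $\sigma_*^2/(t+1)$ and mean
\[
\pi_t=\frac1{k(t+1)}\sum_{s\le t}\sum_{m\in M}\theta_m(s).
\]

Fix an integer $Q\ge2$ and $0<c<\sqrt{1-1/Q}$, and put $t_i=Q^i$. Given $\mathcal F_{t_i}$, the mean $\pi_{t_{i+1}}$ is Gaussian with variance
\[
\frac{\sigma_*^2}{t_i+1}-\frac{\sigma_*^2}{t_{i+1}+1}\sim\frac{\sigma_*^2(1-1/Q)}{t_i}.
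\]
Among intervals of a given length, a Gaussian law gives most mass to the one centered at its mean. Since $\log\log t_i\sim\log i$, it follows that
\begin{equation*}
\begin{split}
&\mathbb P\big(|\tilde y(t_i)-\pi_{t_{i+1}}|\ge c\sigma_*\phi_{t_i}\mid\mathcal F_{t_i}\big)\\
&\qquad\ge i^{-c^2/(1-1/Q)+o(1)}.
\end{split}
\end{equation*}
The sum over $i$ diverges, so a.s. infinitely many of these events occur.

By the law of the iterated logarithm, $|\pi_{t_{i+1}}-\theta|\le(Q^{-1/2}+o(1))\sigma_*\phi_{t_i}$. Hence a.s.
\[
\limsup_t|\tilde y(t)-\theta|/\phi_t\ge(c-Q^{-1/2})\sigma_* .
\]
Let $Q\to\infty$ and $c\to1$ along a sequence. The prior has a positive density, so Fubini's theorem gives the claim for almost every $\theta\in J$.

\textit{Part (b)} is Lemma~\ref{lm:hide} with $Y_i=\tilde y(t_i)$.

\textit{Part (c).} For some $q>1$ and infinitely many $t$, the union of $G(t),\dots,G(\lceil qt\rceil)$ is disconnected. There are finitely many cuts, so one cut is crossed by no link in infinitely many of these windows. Choose their starting times $t_i$ as sparse and as large as Lemma~\ref{lm:hide} requires.

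Since $N\ge3$, one side of the cut has at least two agents. Place the holders on that side, one if $N$ is odd and two if $N$ is even. Give half of the other agents larger values and half smaller ones. Let $n$ be on the opposite side. Then $Y_i=\tilde y_n(\lceil qt_i\rceil)$ uses no observation made by a holder after time $t_i$. Apply Lemma~\ref{lm:hide}, and note that $\lceil qt_i\rceil^\delta\ge q^\delta t_i^\delta$.
\end{proof}

\section{Examples}\label{sec:ex}

We compare $y_n(t)$ with the exact median $P(t)$ of the sample means $A_1(t),\dots,A_N(t)$. This is what a median tracker with no error and no delay would return from those inputs. Both comparisons are in closed form.

\textit{Slowly decaying bias.} Take an odd number of distinct values and $\nu_n(t)=v_0t^{-\delta}$, with $\delta<1/2$. Eventually $P(t)$ is the holder's sample mean, so $t^\delta(P(t)-\theta^*)\to v_0/(1-\delta)$. Theorem~\ref{thm:main} gives the constant $v_0$. For $\delta=0.4$, the error of $P(t)$ is asymptotic to $\frac53v_0t^{-0.4}$, and ours is at most $(v_0+o(1))t^{-0.4}$. The exponents stated in \cite{yu} are below $0.2$.

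\textit{Ties.} Take $N=2k-1$ with $k\ge2$, no bias and common variance $\sigma^2$. Let $k$ agents have value $0$ and the rest value $1$. Eventually $P(t)$ is the largest of the holders' sample means, so $\limsup|P(t)|/\phi_t=\sigma$. By \eqref{eq:offset}, a single clipped recursion has error asymptotic to $(1-1/k)\gamma_t$, which is much larger. The output \eqref{eq:y} pools the holders' data and has $\limsup|y_n(t)|/\phi_t=\sigma/\sqrt k$.

\section{Conclusion}

Two clipped recursions with thresholds $\gamma_t$ and $2\gamma_t$ combine, after a finite time, into a linear estimator driven only by the agents that hold a unique median. With an adaptive local filter, this gives the optimal almost sure exponent $\min\{\delta,1/2\}$ on balanced networks with sublinear disconnection periods. The constants are optimal in the senses of Theorem~\ref{thm:lower}. The guarantees are asymptotic for fixed values, and we have not bounded how the transient depends on the gaps between them. We also make no optimality claim for the noise constant when tied holders have unequal variances.

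\end{document}
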